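\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator*{\med}{med}

\begin{document}
\title{A Linear-Quadratic Control Problem under G-Expectation Whose Solvability Is Independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We ask whether the least worst-case cost is attained in control problems under a non-degenerate G-expectation. We construct a finite-dimensional, fully observed Markovian problem with smooth coefficients. Its dynamics are linear. Its running cost is $|u|^2$ plus an affine function of the controlled state, whose coefficients depend on time and on the quadratic variation of the G-Brownian motion. For every nonlinear $G$ this problem has no Borel optimal control, and hence none in $M_G^2$. If ZFC is consistent, it neither proves nor refutes that the problem has an optimal control which is measurable under every prior. Such a control exists under the continuum hypothesis, as it does for every Lipschitz linear-convex recursive problem with a compact convex control set. It does not exist after forcing with a product of Silver-type forcings.
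\\\textbf{Keywords}:\ \ G-expectation, Backward SDEs, Existence of optimal controls, Medial limits, Forcing.

\section{Introduction}

Peng's G-expectation \cite{Peng} describes uncertainty about volatility. It is the upper expectation of a family of priors which has no dominating measure unless $G$ is linear \cite{DHP}. Hu, Ji, Peng and Song \cite{HJPS} solved backward stochastic differential equations driven by G-Brownian motion (G-BSDEs), and this made it possible to use recursive costs under volatility uncertainty.

The optimization theory of these equations began with Zheng, Bi and Zhang \cite{ZBZ} and with Hu, Ji and Yang \cite{HJY}. They maximized the solution of a controlled G-BSDE and obtained a dynamic programming principle and an HJB equation. Hu and Ji \cite{HJdpp} did the same for the robust problem, in which the worst-case cost is minimized. These results need only $\varepsilon$-optimal controls. The maximum principles of \cite{HJmp,LH} describe an optimal control when there is one.

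Under a single probability, a problem with linear dynamics and convex cost has an optimal control by weak compactness \cite{YZ}, and very general problems have optimal relaxed controls \cite{ENJ}. Under G-expectation, the existence of optimal relaxed controls is asserted by Redjil and Choutri \cite[Theorem 4.2]{RC}. In robust finance, Nutz \cite{Nutz} and Bartl, Kupper and Neufeld \cite{BKN} obtain optimizers from Mokobodzki's medial limits. These exist under the continuum hypothesis, but Larson \cite{Larson} showed that the usual axioms of set theory, ZFC, do not provide them. His theorem removes a method of proof and leaves the conclusion open. One could expect that, for smooth data and full observation, dynamic programming makes the extra axiom unnecessary. Does at least a smooth linear-quadratic problem under G-expectation have an optimal control?

We show that ZFC does not decide this question. Our example is to minimize
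\[
\sup_{P\in\cP}E_P\int_0^1\big(|u_t|^2+\ell_1(t,R_t)\cdot X_t+\ell_0(t,R_t)\big)dt,
\qquad dX_t=\beta(t)u_t\,dt,
\]
where $X$ takes values in $\R^4$, $R$ is a normalized quadratic variation of the G-Brownian motion, and $\beta,\ell_0,\ell_1$ are explicit functions with bounded derivatives of all orders. The system is degenerate, since it has no $dB$ term, and its coefficients depend on time. For nonlinear $G$, no Borel control is optimal. Among the controls that are measurable under every prior, an optimal one exists under the continuum hypothesis, and none exists in a suitable forcing extension. Relaxed controls do not help, so the existence assertion of \cite{RC}, read with the full set of priors, is not a theorem of ZFC. Set-theoretic hypotheses are known to matter in minimax control with merely measurable data, where they concern the measurability of the value function, see \cite{Yu}. Here the value function is continuous and the theory of \cite{HJdpp} applies to it. Only attainment is undecidable.

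The problem consists of rounds that accumulate at time $0$, as in Tsirelson's example \cite{Ts}. In each round the volatility announces one of four maps of $[0,1]$. An optimal controller must update two stored numbers as if they were the first two moments of a law transported by these maps. There is no first round from which to start. We exclude Borel solutions by a category argument in the spirit of Blackwell \cite{Bl}. To exclude all measurable solutions, we show that the obstruction survives when blocks of announcements are replaced at random by default blocks. This is incompatible with a regularity property that we establish in the forcing extension. The forcing is a product of copies of a version of Miller's infinitely equal forcing \cite{Miller}. The use of a product of Silver-type forcings to rule out an object built with the continuum hypothesis follows Chodounsk\'y and Guzm\'an \cite{CG}, who treated P-points.

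Section 2 fixes the framework and the classes of controls. Section 3 proves existence for linear-convex recursive problems when a medial limit is available. Section 4 states the main theorem, constructs the example and reduces it to a system of moment inequalities. Section 5 shows that this system has no Borel solution. Section 6 gives the forcing argument and completes the proof.

\section{Preliminaries}

We collect here what is needed about G-expectation and controlled G-BSDEs, and refer to \cite{Peng,DHP,HJPS} for details. The time horizon is $1$, and $\N=\{1,2,\dots\}$.

\subsection{G-expectation and Its Priors}

Let $\Omega=C_0([0,1];\R^d)$, with canonical process $B$ and raw filtration $(\mathcal F_t)$. Let
\[
G(A)=\tfrac12\max_{\gamma\in\Gamma}\mathrm{tr}(\gamma A),
\]
where $\Gamma$ is a nonempty compact convex set of positive definite matrices. Thus $G$ is non-degenerate throughout. It is nonlinear exactly when $\Gamma$ has more than one point. We write $\hat E$ for the G-expectation, and $L_G^p$ and $M_G^p$ for the usual completions of the cylinder random variables and of the simple processes.

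\begin{definition}
The set $\cP$ of priors consists of all probabilities on $\Omega$ under which $B$ is a martingale whose quadratic variation is absolutely continuous, with $d\langle B\rangle_t/dt\in\Gamma$ almost everywhere.
\end{definition}

We use a predictable version of $\langle B\rangle$ common to all priors, obtained from dyadic sums. Every mixture $\int P_a\,\mu(da)$ of a Borel family of priors is a prior.

\begin{theorem}[\cite{DHP,DNS}]\label{rep}
For $\xi\in L_G^1$ we have $\hat E[\xi]=\max_{P\in\cP}E_P[\xi]$.
\end{theorem}

\subsection{Controlled Forward and Backward Equations}

Let $U$ be a nonempty compact convex subset of a Euclidean space.

\begin{definition}\label{controls}
A map $u:[0,1]\times\Omega\to U$ is an admissible control if, for every $P\in\cP$, it is measurable for the $dt\otimes P$-completion of the predictable $\sigma$-field. The set of admissible controls is $\cU$. We write $\cU_B$ for the set of $(\mathcal F_t)$-progressively measurable controls, called Borel controls, and $\cU_G$ for the set of those which belong to $M_G^2$.
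\end{definition}

We have $\cU_G\subset\cU_B\subset\cU$. Every $U$-valued element of $M_G^2$ has a representative in $\cU_G$, so $\cU_G$ is the class used in \cite{ZBZ,HJdpp}. The class $\cU$ also contains the controls that are progressively measurable for the universally completed filtration, or for the augmented filtration of every prior.

For $u\in\cU$ and $P\in\cP$, consider in the usual $P$-augmentation of $(\mathcal F_t)$ the system
\begin{align}
X_t={}&x_0+\int_0^t b(s,X_s,u_s)ds+\int_0^t h_{ij}(s,X_s,u_s)d\langle B^i,B^j\rangle_s\nonumber\\
&+\int_0^t\sigma_j(s,X_s,u_s)dB^j_s,\label{fwd}\\
Y_t={}&\Phi(X_1)+\int_t^1 f(s,X_s,Y_s,Z_s,u_s)ds-\int_t^1Z_sdB_s-(N_1-N_t)\nonumber\\
&+\int_t^1g_{ij}(s,X_s,Y_s,Z_s,u_s)d\langle B^i,B^j\rangle_s.\label{bwd}
\end{align}
Repeated indices are summed, and $N$ is a square integrable martingale orthogonal to $B$ with $N_0=0$. We assume:

\medskip
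(H1) The functions $b,h_{ij},\sigma_j,f,g_{ij}$ are predictable in $(t,\omega)$, and $\Phi$ is Borel in $\omega$. They are Lipschitz in the remaining variables and bounded at one value of these variables, uniformly in $(t,\omega)$.
\medskip

Under (H1) the system has a unique square integrable solution, see \cite[Section 5]{EPQ}. The usual $L^2$ estimates and the comparison theorem hold, since the generator does not involve $N$. Set
\[
J_P(u)=E_P[Y_0],\qquad J(u)=\sup_{P\in\cP}J_P(u).
\]
A control is optimal in a class if it minimizes $J$ over that class. The functional $J$ extends the cost of \cite{ZBZ,HJdpp}.

\begin{proposition}
Assume (H1), with coefficients that are deterministic and continuous in $t$. For $u\in\cU_G$, let $(Y^G,Z^G,K)$ solve the G-BSDE with the data of \eqref{bwd}. Then $J(u)=Y_0^G$.
\end{proposition}
\begin{proof}
Under each prior, $(Y^G,Z^G)$ satisfies \eqref{bwd} with the decreasing process $K$ in place of $N$. By comparison, $Y_0^G\ge J_P(u)$. Since $K$ is a G-martingale starting at $0$, Theorem \ref{rep} gives a prior with $E_P[K_1]=0$. Under this prior $K=0$, so $Y_0^G=J_P(u)$.
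\end{proof}

\section{Existence for Linear-Convex Problems with Medial Limits}

\begin{definition}
A medial limit is a linear functional $\med$ on bounded real sequences, lying between $\liminf$ and $\limsup$, with the following property. If $(\xi_n)$ is a uniformly bounded sequence of measurable functions on a complete probability space, then $\med_n\xi_n$ is measurable and $E[\med_n\xi_n]=\med_nE[\xi_n]$.
\end{definition}

\begin{theorem}[Mokobodzki, see \cite{Meyer}]\label{moko}
The continuum hypothesis implies that a medial limit exists.
\end{theorem}

We call the control problem linear-convex if it satisfies:

\medskip
(H2) The functions $b,h_{ij},\sigma_j$ are affine in $(x,u)$, the function $\Phi$ is convex in $x$, and $f+\gamma_{ij}g_{ij}$ is convex in $(x,y,z,u)$ for each $\gamma\in\Gamma$.
\medskip

The next proof uses medial limits in the same way as \cite{Nutz,BKN}.

\begin{theorem}\label{exist}
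Assume (H1), (H2) and the existence of a medial limit. Then $J$ attains its infimum over $\cU$.
\end{theorem}
\begin{proof}
Take $u^n\in\cU$ with $J(u^n)\to\inf_\cU J$, and set $u^*_t(\omega)=\med_nu^n_t(\omega)$ coordinate by coordinate. Since $U$ is closed and convex, $u^*$ takes values in $U$. Applying the definition of a medial limit to each completed measure $dt\otimes P$, we get $u^*\in\cU$.

Fix $P$ and work in the Hilbert space of predictable processes in $L^2(dt\otimes P)$. The identity $\langle\xi,u^*\rangle=\med_n\langle\xi,u^n\rangle$ holds for bounded $\xi$, and hence for all $\xi$. By the Hahn--Banach theorem, $u^*$ is in the closed convex hull of $\{u^n:n\ge k\}$ for every $k$. The state $X$ is affine in $u$, so (H2) and the comparison theorem show that $J_P$ is convex. It is continuous by the $L^2$ estimates. Therefore $J_P(u^*)\le\sup_{n\ge k}J(u^n)$. Let $k\to\infty$ and take the supremum over $P$.
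\end{proof}

\begin{remark}
If $G$ is linear, there is one prior. A weak limit point of $(u^n)$ is then optimal and has a version in $\cU_G$, and no extra axiom is needed.
\end{remark}

\section{A Linear-Quadratic Problem and a System of Moment Inequalities}

From now on $G$ is nonlinear. The general system \eqref{fwd}--\eqref{bwd} is no longer needed in the computations, and we reuse its letters. Choose a vector $\mathbf n\in\R^d$ such that $\mathbf n\cdot\gamma\mathbf n$ is not constant on $\Gamma$. Let $\underline a<\overline a$ be its minimum and maximum, attained at $\gamma_-$ and $\gamma_+$, and put
\[
R_t=\frac{\langle\mathbf n\cdot B\rangle_t-\underline a\,t}{\overline a-\underline a}.
\]
Let $U$ be the closed unit disk of $\R^2$. We consider
\begin{equation}\label{LQ}
\begin{gathered}
X_t=\int_0^t\beta(s)u_s\,ds\in\R^4,\\
J(u)=\sup_{P\in\cP}E_P\int_0^1\big(|u_t|^2+\ell_1(t,R_t)\cdot X_t+\ell_0(t,R_t)\big)dt.
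\end{gathered}
\end{equation}

\begin{theorem}\label{main}
The functions $\beta,\ell_0,\ell_1$ defined in \eqref{beta} and \eqref{ell} below are bounded, have bounded derivatives of all orders, and do not depend on $G$. For every non-degenerate nonlinear $G$, problem \eqref{LQ} has the following properties.

{\rm(i)} The infimum of $J$ over each of $\cU_G$, $\cU_B$ and $\cU$ is $0$.

{\rm(ii)} The infimum is not attained in $\cU_B$, and hence not in $\cU_G$.

{\rm(iii)} If a medial limit exists, the infimum is attained in $\cU$.

{\rm(iv)} There is a forcing extension, the same for all $G$, in which the infimum is not attained in $\cU$.

\noindent Consequently, if ZFC is consistent, it neither proves nor refutes that \eqref{LQ}, with $d=1$ and $\Gamma=[1,2]$ for example, has an optimal admissible control.
\end{theorem}

The pair $(R,X)$ solves a G-SDE with deterministic smooth coefficients and stays in a fixed bounded set. After the cost is cut off outside this set, the data satisfy the assumptions of \cite{ZBZ,HJdpp,RC}. The proof of the theorem occupies the rest of the paper. We begin with the construction.

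\subsection{The Moment Inequalities}

Let $\vartheta\in(0,1)$ be the number whose binary expansion lists all finite binary words, ordered by length and then lexicographically. Put $\tau=\sin\pi\vartheta$, $\cA=\{1,2,3,4\}$ and
\[
\phi_1(s)=s^2,\quad\phi_2(s)=4s(1-s),\quad\phi_3(s)=((1+\tau)s-\tau)^2,\quad\phi_4(s)=s.
\]
Each $\phi_a$ maps $[0,1]$ onto itself and is $4$-Lipschitz there. Moreover,
\begin{equation}\label{contract}
\tfrac45\phi_1(s)+\tfrac15\phi_2(s)=\tfrac45s.
\end{equation}
For a word $w=w_1\cdots w_N$ over $\cA$, let $\phi_w=\phi_{w_1}\circ\cdots\circ\phi_{w_N}$. We write $a^{(j)}$ for the word made of $j$ copies of the letter $a$. The identities $\phi_2(\sin^2\pi x)=\sin^22\pi x$ and $\phi_3(0)=\sin^2\pi\vartheta$ give two facts.

\medskip
(F1) The points $\phi_{2^{(j)}3}(0)$, $j\ge0$, are dense in $[0,1]$.

(F2) If $O\subset[0,1]$ is nonempty and relatively open, then $\phi_{2^{(j)}}(O)=[0,1]$ for all large $j$.
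\medskip

For $z=(m,r)\in\R^2$ and a polynomial $\phi(s)=k_0+k_1s+k_2s^2$, set $z[\phi]=k_0+k_1m+k_2r$. Put $Q(z,\theta)=r-2\theta m+\theta^2$. For $a\in\cA$, $\theta\in[0,1]$ and $z'=(m',r')$, define four functions of $(a,\theta,z,z')$:
\begin{align*}
H_1&=-Q(z',\theta),&H_2&=r'-m',\\
H_3&=m'-z[\phi_a],&H_4&=Q(z',\phi_a(\theta))-16Q(z,\theta).
\end{align*}
They are affine in $(z,z')$.

Let $C=\{(m,r):m^2\le r\le m\}$. This convex set contains $0$, and $|z|^2\le2$ on it. A point $z=(m,r)\in C$ gives the first two moments of the probability on $[0,1]$
\[
\nu_z=\Big(1-\frac{m^2}{r}\Big)\delta_0+\frac{m^2}{r}\delta_{r/m}\quad(z\ne0),\qquad\nu_0=\delta_0.
\]
This probability is weakly continuous in $z$. Hence $T_a(z)=(\int\phi_a\,d\nu_z,\int\phi_a^2\,d\nu_z)$ defines a continuous map of $C$ into itself. We have
\begin{equation}\label{exact}
H_i(a,\theta,z,T_a(z))\le0\qquad(z\in C,\ \theta\in[0,1],\ 1\le i\le4).
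\end{equation}
For $i\le3$ this is immediate. For $i=4$, integrate $(\phi_a(s)-\phi_a(\theta))^2\le16(s-\theta)^2$ against $\nu_z$.

\begin{definition}\label{rule}
Let $\varepsilon_n=10^{-3}32^{-n}$. A tracking rule is a sequence of maps $z_n=(m_n,r_n):\cA^\N\to\R^2$, $n\in\N$, such that $z_n(a)$ depends only on $a_n,a_{n+1},\dots$ and
\begin{equation}\label{track}
H_i(a_n,\theta,z_{n+1}(a),z_n(a))\le\varepsilon_n
\end{equation}
for all $a\in\cA^\N$, $n\in\N$, $\theta\in[0,1]$ and $1\le i\le4$. The rule is Borel, or universally measurable, if every $z_n$ is.
\end{definition}

The inequalities for $H_1$ at $\theta=0,1$ and for $H_2$ give $-2\varepsilon_n\le m_n\le1+2\varepsilon_n$ and $-\varepsilon_n\le r_n\le m_n+\varepsilon_n$. In particular $|m_n|,|r_n|\le2$.

\subsection{The Coefficients}

Set
\[
t_n=1000^{-n},\quad\lambda_n=2^{-n^2},\quad\rho_n=\lambda_n^3,\quad c_n=8\lambda_n^4,\quad\kappa_n=2c_n/\varepsilon_n.
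\]
Round $n$ is the time interval $[t_n,t_{n-1}]$, so round $n+1$ comes before round $n$. Fix three smooth functions on $\R$, which can be written explicitly in terms of $e^{-1/t}$:
\begin{itemize}
\item $\zeta\ge0$ is supported in $(0,1)$ and has integral $1$;
\item $0\le\eta\le1$ is supported in $(-\frac12,\frac32)$ and equals $1$ on $[0,1]$;
\item $0\le\chi\le1$ vanishes on $(-\infty,1]$ and equals $1$ on $[15,\infty)$.
\end{itemize}
Write $x=(x^0,x^1)\in\R^2\times\R^2$, and let $x^{[n]}$ be $x^0$ for even $n$ and $x^1$ for odd $n$. Define $\beta(t)u=(\beta_0(t)u,\beta_1(t)u)$, where
\begin{equation}\label{beta}
\beta_i(t)=\sum_{n\ge1,\ n\equiv i\ (\mathrm{mod}\ 2)}\frac{\lambda_n}{t_n}\,\zeta\Big(\frac t{t_n}-200\Big).
\end{equation}
Thus in round $n$ only $X^{[n]}$ can move, and only during $[200t_n,201t_n]$. Next put
\[
H(y,z,z')=\sum_{a\in\cA}\sum_{i=1}^4\eta(y-30a-2i)\,H_i\Big(a,\sin^2\frac{\pi y}2,z,z'\Big).
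\]
At most one summand is nonzero for a given $y$. Those with letter $a$ vanish unless $30a+1<y<30a+10$. Finally let
\begin{equation}\label{ell}
\ell(t,y,x)=\sum_{n\ge1}\frac1{t_n}\zeta\Big(\frac t{t_n}-210\Big)
\Big[\kappa_nH\Big(\frac y{t_n},\frac{x^{[n+1]}}{\rho_{n+1}},\frac{x^{[n]}}{\rho_n}\Big)-c_n\chi\Big(\frac y{t_n}\Big)\Big].
\end{equation}
This function is affine in $x$, and we define $\ell_0,\ell_1$ by $\ell(t,y,x)=\ell_1(t,y)\cdot x+\ell_0(t,y)$.

The numbers $\lambda_n$, $c_n$ and $\kappa_n/\rho_{n+1}$ are at most $2^{-n^2+O(n)}$, while each differentiation of the $n$th term in $t$ or $y$ costs a factor $1000^n$. So the series for $\beta,\ell_0,\ell_1$ converge uniformly together with all their derivatives. This proves the regularity stated in Theorem \ref{main}.

\subsection{Reduction to Tracking Rules}

Let $\cY$ be the set of absolutely continuous paths $y$ on $[0,1]$ with $y_0=0$ and $0\le\dot y\le1$. Under every prior, $R\in\cY$ almost surely. For $y\in\cY$, let $P^y$ be the law of
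\[
\int_0^\cdot\big((1-\dot y_t)\gamma_-+\dot y_t\gamma_+\big)^{1/2}dW_t,
\]
where $W$ is a standard Brownian motion. Then $P^y\in\cP$ and $R=y$ under $P^y$. If $y=y'$ on $[0,t]$, then $P^y=P^{y'}$ on $\mathcal F_t$.

\begin{lemma}\label{value}
We have $J\ge0$ on $\cU$ and $\inf_{\cU_G}J=0$.
\end{lemma}
\begin{proof}
Since $\ell(t,0,x)=0$, the prior $P^y$ with $y=0$ shows that $J\ge0$.

For $a\in\cA$, take a continuous $\psi_a:\R\to[0,1]$ which equals $1$ on $[30a-10,30a+10]$ and vanishes outside $(30a-15,30a+15)$. Fix $N$. Set $Z_n=0$ for $n>N$, and for $n=N,\dots,1$ set
\[
Z_n=\sum_{a\in\cA}\psi_a(R_{200t_n}/t_n)\,T_a(Z_{n+1}).
\]
At most one summand is nonzero, so $Z_n\in C$. Define
\[
u^N_t=\lambda_n^{-1}(\rho_nZ_n-\rho_{n+2}Z_{n+2})\quad\text{for }t\in[200t_n,201t_n),\ n\le N,
\]
and $u^N_t=0$ at all other times. On the $n$th of these intervals,
\[
|u^N_t|^2\le2\lambda_n^4|Z_n|^2+2\lambda_{n+2}^4|Z_{n+2}|^2\le1.
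\]
The process $u^N$ has finitely many steps, and its values are bounded continuous functions of finitely many past values of $R$. Hence $u^N\in\cU_G$. The last bound also gives
\begin{equation}\label{energy}
\int_0^1|u^N_t|^2dt\le\sum_{n\le N}c_n1_{\{Z_n\ne0\}}.
\end{equation}

Let $t\in[210t_n,211t_n]$. Then $X^{[n]}_t=\rho_nZ_n$ and $X_t^{[n+1]}=\rho_{n+1}Z_{n+1}$. Suppose that $n\le N$. If $R_t/t_n\in(30a+1,30a+10)$, then $|R_{200t_n}/t_n-30a|\le10$, so $Z_n=T_a(Z_{n+1})$. By \eqref{exact}, the $H$ term of round $n$ is therefore never positive. If $Z_n\neq0$, then $R_t/t_n\ge R_{200t_n}/t_n\ge15$, and the $\chi$ term contributes $-c_n$. These contributions pay for \eqref{energy}. For $n>N$ we use $H(y,0,0)\le1$. Altogether
\[
J(u^N)\le\sum_{n>N}\kappa_n\longrightarrow0.\qedhere
\]
\end{proof}

\begin{lemma}\label{reduce}
If $u\in\cU$ and $J(u)=0$, then a universally measurable tracking rule exists. If moreover $u\in\cU_B$, then a Borel tracking rule exists.
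\end{lemma}
\begin{proof}
We first note that
\begin{equation}\label{local}
y=y'\text{ on }[0,t]\quad\Longrightarrow\quad E_{P^y}[X_t]=E_{P^{y'}}[X_t].
\end{equation}
Indeed, $u$ has a predictable version under the prior $\frac12(P^y+P^{y'})$. This version serves for both priors and makes $X_t$ measurable for $\mathcal F_t$.

For $a\in\cA^\N$, let $y^a$ be the continuous path with $y_0^a=0$ which, for each $n$, is affine on $[t_n,200t_n]$ and equals $30a_nt_n$ on $[200t_n,t_{n-1}]$. Its slopes lie between $0$ and $120/199$, so $y^a\in\cY$. Write $P_a=P^{y^a}$ and define
\[
z_n(a)=\rho_n^{-1}E_{P_a}\big[X^{[n]}_{201t_n}\big].
\]
By \eqref{local}, $z_n(a)$ depends only on $a_n,a_{n+1},\dots$.

Fix $a,n,i,\theta$, and choose $s\in[0,1]$ with $\sin^2(\pi s/2)=\theta$. Let $y\in\cY$ agree with $y^a$ on $[0,201t_n]$, be affine on $[201t_n,210t_n]$, and equal $(30a_n+2i+s)t_n$ afterwards. We compute the expected integral of $\ell$ under $P^y$.

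Each round $j>n$ contributes $-c_j$, because $H(30a_j,\cdot,\cdot)=0$. Each round $j<n$ contributes $0$, because there $y/t_j<1$. In round $n$, the state is constant after time $201t_n$, and $X^{[n+1]}$ has not changed since time $201t_{n+1}$. Since $H_i$ is affine, \eqref{local} shows that this round contributes $\kappa_nH_i(a_n,\theta,z_{n+1}(a),z_n(a))-c_n$. Dropping the term $|u|^2$ from $J_{P^y}(u)\le0$, we obtain
\[
\kappa_nH_i(a_n,\theta,z_{n+1}(a),z_n(a))\le\sum_{j\ge n}c_j\le2c_n.
\]
This is \eqref{track}.

The map $a\mapsto P_a$ is weakly continuous, so $z_n$ is Borel when $u$ is Borel. In general, let $\mu$ be a Borel probability on $\cA^\N$ and let $P=\int P_a\,\mu(da)\in\cP$. Then $u$ agrees with a predictable control outside a predictable $dt\otimes P$-null set. This set is $dt\otimes P_a$-null for $\mu$-almost every $a$. Hence $z_n$ agrees $\mu$-almost everywhere with a Borel function.
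\end{proof}

\section{Nonexistence of Borel Tracking Rules}

\begin{theorem}\label{noborel}
There is no Borel tracking rule.
\end{theorem}

We need one lemma, which will be used again in Section 6. It says that a suitable word in the letters $1$ and $2$ brings the stored moments close to those of $\delta_0$. For $N\ge0$, let $L(N)$ be the least integer $L$ with $2\cdot16^N(4/5)^L\le10^{-3}$. Put
\[
O_0=[0,\tfrac1{10}),\qquad O_1=(\tfrac9{10},1].
\]
Juxtaposition of words and sequences denotes concatenation.

\begin{lemma}\label{steer}
Let $(z_n)$ be a universally measurable tracking rule, let $N\ge0$, and let $\nu$ be a Borel probability on $\cA^\N$. There is a word $v\in\{1,2\}^{L(N)}$ such that, for every $w\in\cA^N$,
\[
\int m_1(wvb)\,\nu(db)\ \begin{cases}\le1/4&\text{if }\phi_w(0)\in O_0,\\ \ge3/4&\text{if }\phi_w(0)\in O_1.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $L=L(N)$. For a word $a_1\cdots a_{N+L}$ and $n\le N+L+1$, put
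\[
\bar z_n=(\bar m_n,\bar r_n)=\int z_n(a_1\cdots a_{N+L}b)\,\nu(db).
\]
This vector depends only on $a_n,\dots,a_{N+L}$. Since the $H_i$ are affine, the averages satisfy \eqref{track} for $n\le N+L$.

We choose $a_{N+L},\dots,a_{N+1}$ in this order. By \eqref{contract}, we can take $a_n\in\{1,2\}$ with $\bar z_{n+1}[\phi_{a_n}]\le\frac45\bar m_{n+1}$. The inequality for $H_3$ gives $\bar m_n\le\frac45\bar m_{n+1}+\varepsilon_n$. Let $v=a_{N+1}\cdots a_{N+L}$. From $\bar m_{N+L+1}\le2$ and the inequality for $H_2$, we get
\[
Q(\bar z_{N+1},0)=\bar r_{N+1}\le2(4/5)^L+3\varepsilon_{N+1}.
\]

Now let $w=a_1\cdots a_N$ be arbitrary. Set $\theta_{N+1}=0$ and $\theta_n=\phi_{a_n}(\theta_{n+1})$, so that $\theta_1=\phi_w(0)$. Iterating the inequality for $H_4$ yields
\[
Q(\bar z_1,\theta_1)\le2\cdot16^N(4/5)^L+3\sum_{n\ge1}16^{n-1}\varepsilon_n\le2\cdot10^{-3}.
\]
Together with the inequality for $H_1$, this gives for all $\theta\in[0,1]$
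\[
(\theta-\theta_1)(\theta+\theta_1-2\bar m_1)=Q(\bar z_1,\theta)-Q(\bar z_1,\theta_1)\ge-3\cdot10^{-3}.
\]
If $\theta_1\in O_0$, take $\theta=\theta_1+\frac1{10}$ to get $2\bar m_1\le0.33$. If $\theta_1\in O_1$, take $\theta=\theta_1-\frac1{10}$ to get $2\bar m_1\ge1.67$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{noborel}]
Suppose that $(z_n)$ is a Borel tracking rule. One of the Borel sets $\{m_1\le\frac12\}$ and $\{m_1>\frac12\}$ is comeager in the cylinder determined by some word $w$. Suppose that it is the first. There are only countably many finite words, so Baire's theorem gives $b\in\cA^\N$ with
\[
m_1(ww'b)\le\tfrac12\quad\text{for every finite word }w'.
\]
The set $\phi_w^{-1}(O_1)$ is nonempty and relatively open. By (F1), $\phi_{w2^{(j)}3}(0)\in O_1$ for some $j$. Lemma \ref{steer}, with $\nu=\delta_b$, gives a word $v$ such that $m_1(w2^{(j)}3vb)\ge\frac34$. This is a contradiction. In the other case, use $O_0$ in place of $O_1$.
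\end{proof}

\section{Nonexistence of Optimal Controls in a Forcing Extension}

\begin{theorem}\label{noum}
There is a forcing extension in which no tracking rule is universally measurable.
\end{theorem}

The proof rests on four lemmas. The first two show that a tracking rule remains sensitive to each single block of letters after the blocks are erased at random. The third concerns coin tossing, and the fourth gives the properties of the forcing.

\subsection{Random Erasures}

We shall choose integers $n_k\ge1$ and sets $F_k\subset\cA^{n_k}$, $k\in\N$. Each $F_k$ contains the default word $o_k=2^{(n_k)}$. An erasure of a finite or infinite sequence $g=(g_1,g_2,\dots)$, with $g_k\in F_k$, is obtained by replacing some of the $g_k$, possibly none, by $o_k$. We identify a sequence of words with its concatenation. Put $N_k=n_1+\dots+n_{k-1}$.

\begin{lemma}\label{blocks}
The sets $F_k$ can be chosen so that, for every $k$, every $g\in F_1\times\dots\times F_{k-1}$ and every $e\in\{0,1\}$, there is $j\ge0$ with the following two properties.

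{\rm(a)} $\phi_{w2^{(j)}3}(0)\in O_e$ for every erasure $w$ of $g$.

{\rm(b)} For every $v\in\{1,2\}^{L(N_k+j+1)}$, the word $2^{(j)}3v$ has length at most $n_k$, and it belongs to $F_k$ after it is padded on the right with the letter $4$ to length $n_k$.
\end{lemma}
\begin{proof}
For a finite sequence $g$, let $O_e(g)$ be the intersection of the sets $\phi_w^{-1}(O_e)$ over all erasures $w$ of $g$. It is relatively open. We construct the $F_k$ inductively, keeping all these sets nonempty. For the empty sequence the set is $O_e$.

Suppose that $F_1,\dots,F_{k-1}$ have been chosen. For each of the finitely many pairs $(g,e)$, use (F1) to find $j$ with $\phi_{2^{(j)}3}(0)\in O_e(g)$. This is (a). Let $W$ be the finite set of all words $2^{(j)}3v$, with these $j$ and with $v$ as in (b).

For $w\in W$ and any pair $(g,e)$, the set $\phi_w^{-1}(O_e(g))$ is relatively open, and it is nonempty because $\phi_w$ is onto. By (F2), we can choose $n_k$ larger than the lengths of the words in $W$, and so large that $\phi_{o_k}$ maps each of these finitely many sets onto $[0,1]$. Let $F_k$ consist of $o_k$ and the padded words of $W$. Then (b) holds.

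Padding does not change $\phi_w$, since $\phi_4$ is the identity. For $w\in F_k$ we have
\[
O_e((g,w))=\phi_w^{-1}(O_e(g))\cap\phi_{o_k}^{-1}(O_e(g)).
\]
For a padded word $w$ this set is nonempty by the choice of $n_k$. For $w=o_k$ it is nonempty by surjectivity.
\end{proof}

Fix such sets, and let $\mathbf F=\prod_kF_k\subset\cA^\N$. For $g\in\mathbf F$ and $\xi\in\{0,1\}^\N$, let $\xi*g$ be the erasure whose $k$th entry is $g_k$ if $\xi_k=1$ and $o_k$ if $\xi_k=0$. Let $\mathsf P$ be the fair coin measure on $\{0,1\}^\N$, and let $\mu_g$ be the law of $\xi*g$ under $\mathsf P$. We write $g^{k,w}$ for $g$ with its $k$th entry replaced by $w\in F_k$.

\begin{lemma}\label{influence}
Let $(z_n)$ be a universally measurable tracking rule, and put $M(g)=\int m_1\,d\mu_g$. For every $g\in\mathbf F$ and every $k$ there are $w_0,w_1\in F_k$ with
\[
M(g^{k,w_1})-M(g^{k,w_0})\ge\tfrac14.
\]
\end{lemma}
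\begin{proof}
Let $b$ be the random erasure of $(g_{k+1},g_{k+2},\dots)$. For $e\in\{0,1\}$, take $j$ from Lemma \ref{blocks}, applied to $(g_1,\dots,g_{k-1})$ and $e$. Let $i$ be the number of padding letters in (b). Apply Lemma \ref{steer} with $N=N_k+j+1$ and with $\nu$ the law of $4^{(i)}b$. It gives a word $v$, and we set $w_e=2^{(j)}3v4^{(i)}\in F_k$. By (a), every erasure $w$ of $(g_1,\dots,g_{k-1})$ satisfies
\[
E[m_1(ww_1b)]-E[m_1(ww_0b)]\ge\tfrac34-\tfrac14=\tfrac12.
\]
Average over $w$, which is independent of $b$. The event $\{\xi_k=1\}$ has probability $\frac12$, and its complement contributes equally to $M(g^{k,w_1})$ and $M(g^{k,w_0})$.
\end{proof}

For a compact set $S\subset\{0,1\}^\N$, let $S_n$ be the set of sequences which agree with some point of $S$ in all coordinates smaller than $n$. Then $S_n\downarrow S$. For $D\subset\N$, let $\mathsf P_D$ be the law under which the coordinates in $D$ are $0$ and the others are independent fair coins.

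\begin{lemma}\label{pin}
Let $S$ be compact and let $D=\{d_1<d_2<\cdots\}$. Suppose that $\mathsf P(S^c)\le\varepsilon$ and $\mathsf P(S_{d_j}\setminus S)\le4^{-j}\varepsilon$ for all $j$. Then $\mathsf P_D(S^c)\le2\varepsilon$.
\end{lemma}
\begin{proof}
For $j\ge0$, an event $A$ that depends only on the coordinates smaller than $d_{j+1}$ satisfies $\mathsf P_D(A)\le2^j\mathsf P(A)$. Therefore
\[
\mathsf P_D(S^c)\le\mathsf P(S_{d_1}^c)+\sum_{j\ge1}2^j\mathsf P(S_{d_j}\setminus S_{d_{j+1}})\le\varepsilon+\sum_{j\ge1}2^{-j}\varepsilon.\qedhere
\]
\end{proof}

\subsection{The Forcing}

We use only the basic theory of forcing and the $\Delta$-system lemma, see \cite{Kunen}. In the ground model, fix the sets $F_k$ and let $\mathfrak c=2^{\aleph_0}$. Properties (a) and (b) of Lemma \ref{blocks} concern finite words and fixed real numbers. They remain true in every forcing extension, so Lemma \ref{influence} holds there with the same sets $F_k$.

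A condition is a countable partial function $p$ on $\mathfrak c^+\times\N$ such that $p(\alpha,k)\in F_k$ and every row $\{\alpha\}\times\N$ contains infinitely many blanks, that is, points outside the domain of $p$. Stronger conditions are extensions as functions. Call this forcing $\mathbb S$. Two conditions are compatible exactly when their union is a condition, and this is checked row by row. Each row $\alpha$ of a generic filter defines an element $g^\alpha$ of $\mathbf F$ in the extension.

\begin{lemma}\label{forcing}
{\rm(i)} Every antichain of $\mathbb S$ has cardinality at most $\mathfrak c$.

{\rm(ii)} If $p$ forces that $\dot f$ is a function from $\N$ to $\N$, there are a condition $q\supset p$ and a ground model function $\bar f:\N\to\N$ such that $q$ forces $\dot f(n)\le\bar f(n)$ for all $n$.
\end{lemma}
\begin{proof}
Both arguments are standard.

(i) Each condition uses countably many rows, and $\mathfrak c^{\aleph_0}=\mathfrak c$. Among $\mathfrak c^+$ conditions there are therefore $\mathfrak c^+$ whose sets of rows form a $\Delta$-system. There are at most $\mathfrak c$ possible restrictions to the rows of the root. Two conditions with the same restriction are compatible.

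(ii) We construct conditions $p=p_1\subset p_2\subset\cdots$ and finite sets $\emptyset=E_1\subset E_2\subset\cdots$, where $E_n$ consists of blanks of $p_n$. Given $p_n$ and $E_n$, start from $p'=p_n$ and run through the finitely many ways $\sigma$ of filling $E_n$. For each $\sigma$, extend $p'\cup\sigma$ to a condition that decides $\dot f(n)$, delete its values on $E_n$, and call the result $p'$ again. Let $p_{n+1}$ be the last $p'$.

Each $p_{n+1}\cup\sigma$ decides $\dot f(n)$, and every extension of $p_{n+1}$ is compatible with one of these conditions. So $p_{n+1}$ forces $\dot f(n)\le\bar f(n)$, where $\bar f(n)$ is the largest value decided. Obtain $E_{n+1}$ by adding to $E_n$ a new blank of $p_{n+1}$ in a row $\alpha_n$. By the usual bookkeeping, we arrange that every row used by some $p_m$ occurs as $\alpha_n$ infinitely often. The points of $\bigcup_nE_n$ are never filled. Hence $q=\bigcup_np_n$ is a condition, and it has the required property.
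\end{proof}

\begin{proof}[Proof of Theorem \ref{noum}]
Suppose that some $p\in\mathbb S$ forces that a universally measurable tracking rule exists. Fix a name for one, and let $M$ be the function of Lemma \ref{influence}, computed in the extension.

\emph{Step 1. A row that does not affect the values of $M$ at old points.}
For each $h\in\mathbf F$ in the ground model and each rational $c$, consider the statement
\[
\Sigma(h,c):\qquad|M(h)-c|\le\tfrac1{10}.
\]
Choose a maximal antichain of extensions of $p$ which decide it. There are at most $\mathfrak c$ such statements. By Lemma \ref{forcing}(i), all these antichains together use at most $\mathfrak c$ rows. Fix a row $\alpha$ that none of them uses. We claim:
\begin{quote}
$(*)$ If $p\subset q\subset q'$, if $q'$ differs from $q$ only in row $\alpha$, and if $q'$ forces $\Sigma(h,c)$, then $q$ forces $\Sigma(h,c)$.
\end{quote}
Indeed, a member of the antichain for $\Sigma(h,c)$ that is compatible with $q$ is also compatible with $q'$, since its row $\alpha$ is empty. It must therefore decide $\Sigma(h,c)$ positively. Maximality of the antichain proves $(*)$.

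\emph{Step 2. Measurability at the generic point.}
Let $\varepsilon=1/100$. In the extension, the function
\[
\Psi(\xi)=m_1(\xi*g^\alpha)
\]
takes values in $[-2,2]$ and is measurable for the completion of every Borel probability on $\{0,1\}^\N$. By Lusin's theorem, it is continuous on a compact set $S$ with $\mathsf P(S^c)\le\varepsilon$. Hence there is a function $\Psi_0$ of finitely many coordinates, with rational values in $[-2,2]$, such that
\begin{equation}\label{lusin}
|\Psi-\Psi_0|\le\varepsilon\quad\text{at every point of }S.
\end{equation}
Let $f(j)$ be the least $n$ with $\mathsf P(S_n\setminus S)\le4^{-j}\varepsilon$.

Fix names for $S$, $\Psi_0$ and $f$, and return to the ground model. Extend $p$ so as to decide the finite object $\Psi_0$, and then apply Lemma \ref{forcing}(ii). We obtain $q\supset p$ and $\bar f$ such that $q$ decides $\Psi_0$ and forces $f\le\bar f$. Put $c=\int\Psi_0\,d\mathsf P$. This is a rational number.

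\emph{Step 3. Transfer to old points.}
Let $h\in\mathbf F$ be row $\alpha$ of $q$, with all blanks filled by default words. Choose positions $k<d_1<d_2<\cdots$ of blanks in this row such that $d_j\ge\bar f(j)$ for all $j$, and such that $\Psi_0$ depends only on coordinates smaller than $d_1$. Let $D=\{d_1,d_2,\dots\}$. All these objects are in the ground model.

Fix $w\in F_k$. Let $q_w$ be the extension of $q$ whose row $\alpha$ agrees with $h^{k,w}$ outside $D$ and is blank on $D$, and whose other rows are those of $q$. It is a condition because $D$ is infinite.

Consider an extension by a generic filter containing $q_w$. There $g^\alpha$ agrees with $h^{k,w}$ outside $D$, while the entries of $h^{k,w}$ on $D$ are default words. Hence $\mu_{h^{k,w}}$ is the law of $\xi*g^\alpha$ under $\mathsf P_D$, and
\[
M(h^{k,w})=\int\Psi\,d\mathsf P_D.
\]
Lemma \ref{pin} gives $\mathsf P_D(S^c)\le2\varepsilon$. Also $\int\Psi_0\,d\mathsf P_D=c$. By \eqref{lusin},
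\[
|M(h^{k,w})-c|\le\varepsilon+4\cdot2\varepsilon<\tfrac1{10}.
\]
Thus $q_w$ forces $\Sigma(h^{k,w},c)$. By $(*)$, so does $q$.

This holds for every $w\in F_k$, with the same $q$ and $c$. So $q$ forces that any two of the numbers $M(h^{k,w})$, $w\in F_k$, differ by at most $\frac15$. This contradicts Lemma \ref{influence}. Hence every extension by $\mathbb S$ has the stated property.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem \ref{main}]
The regularity of the coefficients was checked after \eqref{ell}. Part (i) is Lemma \ref{value}. Part (ii) follows from Lemma \ref{reduce} and Theorem \ref{noborel}. If $\ell_0(t,R_t)$ and $\ell_1(t,R_t)$ are regarded as random coefficients, problem \eqref{LQ} satisfies (H1) and (H2), so Theorem \ref{exist} gives (iii). Part (iv) follows by applying Lemmas \ref{value} and \ref{reduce} in the extension of Theorem \ref{noum}.

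Suppose that ZFC is consistent. Then so is ZFC with the continuum hypothesis, in which an optimal control exists by Theorem \ref{moko} and (iii). By (iv), ZFC with the statement that no optimal control exists is consistent too.
\end{proof}

\begin{remark}
Theorem \ref{main} also holds for relaxed controls, that is, processes whose values are probabilities on $U$, with the measurability of $\cU_B$ or $\cU$. Replacing such a process by its barycenter leaves the state unchanged and does not increase the cost.
\end{remark}

\begin{remark}
Lemma \ref{reduce} tests optimality only against deterministic volatilities. Their mixtures are used only to obtain \eqref{local} and measurability. So, with the classes of Definition \ref{controls}, the theorem is unchanged if the supremum in $J$ is restricted to any subset of $\cP$ containing the priors $P^y$, such as the set of strong-formulation priors recalled in \cite{ZBZ}.

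It does matter that $J$ is minimized. In the maximization problem of \cite{ZBZ}, the value $J(u)$ is approached along countably many priors, and a predictable version of $u$ under a mixture of them does at least as well. An admissible maximizer therefore always yields a Borel one.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BKN} D. Bartl, M. Kupper, A. Neufeld, Duality theory for robust utility maximisation, Finance Stoch. 25 (2021), 469--503.

\bibitem{Bl} D. Blackwell, There are no Borel SPLIFs, Ann. Probab. 8 (1980), 1189--1190.

\bibitem{CG} D. Chodounsk\'y, O. Guzm\'an, There are no P-points in Silver extensions, Israel J. Math. 232 (2019), 759--773.

\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths, Potential Anal. 34 (2011), 139--161.

\bibitem{DNS} Y. Dolinsky, M. Nutz, H. M. Soner, Weak approximation of G-expectations, Stochastic Process. Appl. 122 (2012), 664--675.

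\bibitem{ENJ} N. El Karoui, D. H. Nguyen, M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, Stochastics 20 (1987), 169--219.

\bibitem{EPQ} N. El Karoui, S. Peng, M. C. Quenez, Backward stochastic differential equations in finance, Math. Finance 7 (1997), 1--71.

\bibitem{HJmp} M. Hu, S. Ji, Stochastic maximum principle for stochastic recursive optimal control problem under volatility ambiguity, SIAM J. Control Optim. 54 (2016), 918--945.

\bibitem{HJdpp} M. Hu, S. Ji, Dynamic programming principle for stochastic recursive optimal control problem under G-framework, arXiv:1410.3538.

\bibitem{HJPS} M. Hu, S. Ji, S. Peng, Y. Song, Backward stochastic differential equations driven by G-Brownian motion, Stochastic Process. Appl. 124 (2014), 759--784.

\bibitem{HJY} M. Hu, S. Ji, S. Yang, A stochastic recursive optimal control problem under the G-expectation framework, arXiv:1306.1312.

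\bibitem{Kunen} K. Kunen, Set Theory: An Introduction to Independence Proofs, North-Holland, 1980.

\bibitem{Larson} P. B. Larson, The filter dichotomy and medial limits, J. Math. Log. 9 (2009), 159--165.

\bibitem{LH} X. Li, M. Hu, Necessary and sufficient conditions for optimal control of coupled forward-backward stochastic control systems driven by G-Brownian motion, arXiv:2610.29494.

\bibitem{Meyer} P. A. Meyer, Limites m\'ediales, d'apr\`es Mokobodzki, S\'eminaire de Probabilit\'es VII, Lecture Notes in Math. 321, Springer, 1973, 198--204.

\bibitem{Miller} A. W. Miller, Some properties of measure and category, Trans. Amer. Math. Soc. 266 (1981), 93--114.

\bibitem{Nutz} M. Nutz, Superreplication under model uncertainty in discrete time, Finance Stoch. 18 (2014), 791--803.

\bibitem{Peng} S. Peng, Nonlinear expectations and stochastic calculus under uncertainty, arXiv:1002.4546.

\bibitem{RC} A. Redjil, S. E. Choutri, On relaxed stochastic optimal control for stochastic differential equations driven by G-Brownian motion, arXiv:1702.08735.

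\bibitem{Ts} B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, Theory Probab. Appl. 20 (1975), 416--418.

\bibitem{YZ} J. Yong, X. Y. Zhou, Stochastic Controls: Hamiltonian Systems and HJB Equations, Springer, 1999.

\bibitem{Yu} H. Yu, On strategic measures and optimality properties in discrete-time stochastic control with universally measurable policies, arXiv:2206.06492.

\bibitem{ZBZ} Z. Zheng, X. Bi, S. Zhang, Stochastic optimization theory of backward stochastic differential equations driven by G-Brownian motion, arXiv preprint, June 2013.

\end{thebibliography}
\end{document}
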